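# Opening Half of the Black Box: The Dimension of First-Best Audits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many statistics of a prediction function a principal must audit to make a misaligned agent build her preferred function. Blattner, Nelson, and Spiess (2021) give a sufficient rank condition for linear explainers. We replace it with a necessary and sufficient condition, and then we drop linearity. Suppose that the principal's target ranges over an open subset of $\mathbb R^n$, and that other preference shocks enter utility linearly and vary freely of the target. We define a spectral index $\nu$ and show that no continuously differentiable explainer with fewer than $\nu$ coordinates attains the first best. Under quadratic loss with fixed weights and a bliss point that is affine in the target and the shocks, $\nu+1$ coordinates suffice, all linear except for one quadratic. The same number suffices, with a smooth explainer, for concave real-analytic utilities that satisfy a monotonicity condition. In the monotone quadratic case without shocks, the smallest real-analytic explainer generically has exactly $\lfloor n/2\rfloor+1$ coordinates, whereas a linear explainer needs all $n$.

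## 1 Introduction

A bank supervisor or an employer who delegates a prediction task rarely sees the resulting model. She sees a short report about it, produced by an *explainer*, and must decide from that report whether the model is acceptable. Longer reports take more effort to process and disclose more proprietary information. How short can the report be if the model's builder is to have no profitable way of hiding behind it?

Blattner, Nelson, and Spiess (2021), henceforth BNS, study this question in a principal-agent game. The agent chooses a prediction function $f\in\mathbb R^n$. Agent and principal have quadratic losses with random bliss points $u,w$ and fixed weight matrices $\Omega_U,\Omega_W$. The main first-best result of BNS, their Proposition 1, is that a $k$-dimensional linear explainer implements $f=w$ if

$$\operatorname{rank}\big(\Omega_U^{1/2}-\Omega_W^{1/2}\big)+\operatorname{rank}\mathbb E[(u-w)(u-w)']\le k. \tag{1}$$

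This condition is demanding. If $w$ varies in all directions, an agent who wants to inflate every prediction by one percent already makes the second rank equal to $n$. BNS confine attention to linear explainers because an arbitrary map could encode the entire model in one number, and they leave more general explainers as an extension.

This paper shows that differentiability is enough to rule out such encodings, and that differentiable explainers can be much shorter than linear ones. We have three main findings.

First, we find the exact requirement for linear explainers. The first term in (1) is unnecessary, and the weights need not be fixed. This step is elementary and serves as our benchmark.

Second, we determine the smallest dimension of a differentiable first-best explainer up to one coordinate. We assume that $w$ ranges over an open set and that the agent's other preference shocks enter linearly, with a support that does not depend on $w$. An index $\nu$, computed from the eigenvalues of a family of Hermitian matrices, is then a lower bound. We attain $\nu+1$ in two settings. One is the linear-quadratic case, which includes jointly Normal bliss points with fixed weights. The other is concave real-analytic utility with a monotone response to the principal's target. Both $\nu$ and $\nu+1$ occur as the true minimum.

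Third, we quantify the gain. In the monotone linear-quadratic case with $q<n$ dimensions of preference shocks, linear explainers generically need $n$ coordinates. Real-analytic explainers generically need exactly $q+\lfloor (n-q)/2\rfloor+1$. The reason is that one quadratic statistic neutralizes the entire symmetric part of the misalignment, whatever its rank. The skew-symmetric part costs one coordinate for every two of its dimensions.

**Literature.** The closest work is BNS. Its 2023 revision treats explainers that regress the prediction function on selected covariates, which are again linear. Our linear benchmark is a spanning condition of the kind familiar from performance measurement (Baker, 1992; Feltham and Xie, 1994). Our lower bound applies the cyclical monotonicity of Rochet (1987) inside the level sets of an explainer. Integrability also obstructs efficient multidimensional mechanisms (Jehiel and Moldovanu, 2001). Counting dimensions under regularity conditions goes back to the literature on message spaces (Mount and Reiter, 1974; Reichelstein and Reiter, 1988).

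The local geometry we use comes from demand aggregation. Browning and Chiappori (1998) relate the asymmetry of a Slutsky matrix to the presence of several decision-makers. Chiappori and Ekeland (1997), Ekeland and Nirenberg (2002), and Bryant (2015) study local convex versions of the Pfaff–Darboux theorem. Our self-enforcing subspaces are the counterpart of the positive Legendrian subspaces in that work, and our Lemma 3 is a variant of its local constructions. We add the connection to audits, a lower bound that allows explainers of varying rank, and explainers that deter *global* deviations.

Our eigenvalue formula is proved with a generic case of the normal form of Williamson (1936). It is a relative of the frequency conditions for Riccati inequalities (Willems, 1971) and of the subspace theorems of Bernhardsson, Rantzer, and Qiu (1998) and Li and Sze (2008).

Section 2 presents two examples, Section 3 contains the model and results, and Section 4 concludes. Proofs are in the Appendix.

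## 2 Model: Two Illustrative Examples

### 2.1 Setup

Individuals fall into $n$ equally large cells, and $f_i$ is the score of cell $i$. The principal announces an explainer before the state is known. At the audit she knows her preferred scores $w$, which are Normal with nonsingular variance, but sees only the explanation of $f$. The agent maximizes $-\frac12|f-u|^2$ among the functions that pass.

**Example: Hiring.** An agency wants to match expected job performance $u$. The employer minimizes $|f-u|^2+f'\Lambda f$, where $f'\Lambda f$ is a nonzero weighted sum of squared score gaps between groups. Hence $u=(I+\Lambda)w$.

**Example: Lending.** Half of the cells are prime and half are subprime, so $f=(f_1,f_2)$ with $f_1,f_2\in\mathbb R^{n/2}$. The lender exaggerates all scores and also extrapolates from each prime cell to its subprime counterpart:

$$u_1=(1+a)w_1,\qquad u_2=(1+a)w_2+\gamma w_1,\qquad a>0,\quad 0<\gamma<2(1+a).$$

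### 2.2 Optimal Audits

**Audit based on a linear explainer.** A linear explainer must reveal every direction in which $u-w$ can point. This takes $\operatorname{rank}\Lambda$ numbers in hiring and all $n$ numbers in lending.

**Audit based on a quadratic explainer.** In hiring, the single number $f'\Lambda f$ suffices, by the usual Lagrangian argument. A function with $f'\Lambda f\le w'\Lambda w$ and a better fit than $w$ would lower the employer's own loss below its minimum.

In lending, let the explainer report $f_1$ and $\varphi(f)=\gamma f_1'f_2+\frac a2|f_2|^2$. If $f_1=w_1$, the lender's gain from choosing $f$ over $w$ is

$$\varphi(f)-\varphi(w)-\tfrac{1+a}{2}|f-w|^2 .$$

A cap on $\varphi$ at $\varphi(w)$ therefore implements the first best with $n/2+1$ numbers.

**The role of asymmetry.** No differentiable explainer does better in lending (Corollary 1). To see the obstacle, consider a closed loop of functions that share one explanation. Each of them is first best in some state, so the lender's marginal gain $u-w$ must be orthogonal to the loop at every point. Its integral around the loop must then vanish. But around a loop in the plane of a prime cell and its counterpart, this integral is $\pm\gamma$ times the enclosed area. The explainer must spend a coordinate on each such plane.

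## 3 A Model of Oversight with Nonlinear Explainers

### 3.1 The Audit Game

We keep the game of BNS, in which failing the audit is infinitely costly and the audit does not use deployment outcomes. Payoffs are expectations given the training state.

**Assumption 1** (Timing). *The game has three stages.*

1. *The principal commits to an affine subspace $\mathcal F\subseteq\mathbb R^n$, an explainer $E:\mathbb R^n\to\mathbb R^k$, and a set $C(s)\subseteq\mathbb R^k$ of acceptable explanations for each training state $s$.*
2. *The agent observes $s$ and his private type, and chooses $f\in\mathcal F$.*
3. *The principal observes $s$ and $E(f)$. The agent passes if $E(f)\in C(s)$.*

The principal's preferred function is $w=w(s)$. A policy *attains the first best* if, almost surely, $w$ maximizes the agent's utility $U$ among the functions in $\mathcal F$ that pass. Ties are thus resolved in the principal's favor. Shrinking $C(s)$ to $\{E(w)\}$ only removes deviations. So $(\mathcal F,E)$ can attain the first best if and only if, almost surely,

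$$w\in\mathcal F\quad\text{and}\quad U(f)\le U(w)\ \text{ for all } f\in\mathcal F \text{ with } E(f)=E(w). \tag{2}$$

### 3.2 Smooth Preferences and the Audit Index

**Assumption 2** (Preferences). *Up to terms that do not involve $f$, utility is $U(f)=V(f,w)+\eta'f$. The target $w$ has a density and takes values in an open set $D\subseteq\mathbb R^n$. The support of $(w,\eta)$ is $\overline D\times H$, where the affine hull of $H$ is a linear subspace $Q$ of dimension $q$. The function $V$ is smooth on $\mathbb R^n\times D$ and concave in $f$.*

The shock $\eta$ may be private or public. Write $N=Q^\perp$ and $p=n-q$. The *linear-quadratic case* is

$$V(f,w)=-\tfrac12 f'\Omega f+f'(m+Mw),$$

with constant $m$, constant $M$, and constant positive semidefinite $\Omega$.

This case contains the quadratic model of BNS whenever $\Omega_U=\Omega$ is fixed and $(u,w)$ is jointly Normal. Regression gives $\Omega u=m+Mw+\eta$, with $\eta$ centered and independent of $w$. If $\operatorname{Var}(w)$ is singular, we work on the affine hull of its support, which is without loss in (2). Assumption 2 also accommodates losses that are not quadratic, such as the logistic loss.

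Define the agent's *temptation* and his *response matrix* by

$$g(w)=\nabla_fV(w,w),\qquad M(w)_{ij}=\frac{\partial^2V}{\partial f_i\,\partial w_j}(w,w).$$

Let $S(w)$ and $K(w)$ be the symmetric and skew-symmetric parts of $M(w)$. We call preferences *monotone* if $S(w)$ is positive definite on $N$ for every $w\in D$. With $\Omega=I$, this says that the agent's bliss point moves at an acute angle to any change of the target in $N$. The directions in which no agent has a first-order temptation form the subspace

$$X(w)=\{x\in N:\ g(w)'x=0\}.$$

**Definition 1** (Self-enforcing subspace). *A subspace $T$ is self-enforcing for $M=S+K$ if $x'Ky=0$ and $x'Sx\ge0$ for all $x,y\in T$. It is strictly self-enforcing if also $x'Sx>0$ for all nonzero $x\in T$.*

These are the subspaces that an explainer can hope to leave unobserved. Their maximal size has an eigenvalue formula. Let $n_-$ count negative eigenvalues, let the columns of $Z$ be a basis of a subspace $X$, and set

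$$\kappa(M;X)=\max_{t\in\mathbb R}\ n_-\big(Z'(S+itK)Z\big).$$

**Lemma 1** (Size of self-enforcing subspaces). *The largest self-enforcing subspace of $X$ has dimension $\dim X-\kappa(M;X)$.*

If $S$ is positive definite on $X$, it follows that $\kappa(M;X)$ is half the rank of $K$ on $X$. If $K=0$, it is the number of negative eigenvalues of $S$ on $X$.

**Definition 2** (Audit index). *The audit index is*

$$\nu=\max_{w\in D}\nu(w),\qquad \nu(w)=n-\dim X(w)+\kappa\big(M(w);X(w)\big).$$

By Lemma 1, $\nu(w)$ is the least codimension in $\mathbb R^n$ of a self-enforcing subspace of $X(w)$. Define $\nu^+(w)$ and $\nu^+$ in the same way from strictly self-enforcing subspaces. Equivalently, $\nu^+(w)$ is the index computed with $M(w)-\varepsilon I$ for small $\varepsilon>0$. Under monotone preferences, $\nu^+=\nu$.

### 3.3 Limits of Linear Explainers

Our benchmark does not need Assumption 2.

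**Proposition 1** (Exact condition for linear explainers). *Let $U(f)=-\frac12(f-u)'\Omega(f-u)$, where $u$, $w$, and the positive semidefinite matrix $\Omega$ have any joint distribution. Let $P_L$ be the orthogonal projection onto the direction space $L$ of the affine hull of the support of $w$. Let $\mathcal G$ be the smallest subspace that almost surely contains $P_L\Omega(u-w)$. A $k$-dimensional linear explainer, together with an affine restriction, can attain the first best if and only if $k\ge\dim\mathcal G$.*

For fixed $\Omega$ we have $\dim\mathcal G\le\operatorname{rank}\mathbb E[(u-w)(u-w)']$, so this implies the result of BNS. The principal's weights play no role. The proposition also shows the limit of the linear approach: in the linear-quadratic case, full disclosure is necessary whenever $M-\Omega$ is invertible.

### 3.4 First-Best Audits Through Nonlinear Explainers

Our main result covers all continuously differentiable explainers.

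**Theorem 1** (Dimension of first-best audits). *Let Assumptions 1 and 2 hold.*

*(i) Every continuously differentiable explainer that attains the first best has dimension at least $\nu$.*

*(ii) In the linear-quadratic case, an explainer with $q+\kappa(M;N)\le\nu$ linear coordinates and one quadratic coordinate attains the first best for every $w$ and every $\eta\in Q$.*

*(iii) If $V$ is real-analytic, a smooth explainer of dimension $\nu^++1$ attains the first best. Under monotone preferences this dimension is $\nu+1$.*

*Neither construction uses an ex-ante restriction.*

The explainer in part (ii) is explicit. Take a largest self-enforcing subspace $T\subseteq N$, let $P$ project orthogonally onto it, and put $\Gamma=M-\Omega$. The explainer reports the coordinates of $(I-P)f$ in $T^\perp$ and

$$\varphi(f)=(Pf)'\big(m+\Gamma(I-P)f\big)+\tfrac12(Pf)'\Gamma(Pf). \tag{3}$$

A deviation that the linear coordinates miss has the form $w+x$ with $x\in T$, and it satisfies

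$$U(w+x)-U(w)=\varphi(w+x)-\varphi(w)-\tfrac12x'Sx. \tag{4}$$

Thus $\varphi$ bounds what the agent can gain from anything the principal cannot otherwise see, and a cap on $\varphi$ suffices. If $T$ is strictly self-enforcing, $w$ is the agent's unique choice.

Under monotone preferences, the theorem roughly halves the disclosure needed outside $Q$.

**Corollary 1** (Half of the black box). *Let Assumptions 1 and 2 hold, with monotone preferences and $p\ge1$.*

*(a) If $V$ is real-analytic, $q+\lceil p/2\rceil+1$ coordinates suffice. In the linear-quadratic case, $q+\frac12\operatorname{rank}(K|_N)+1\le q+\lfloor p/2\rfloor+1$ coordinates suffice.*

*(b) In the linear-quadratic case, fix everything except $M$. For Lebesgue-almost every monotone $M$, linear explainers need $n$ coordinates, and the smallest real-analytic first-best explainer has exactly $q+\lfloor p/2\rfloor+1$.*

*(c) Both bounds of Theorem 1 are attained. Among continuously differentiable explainers, the minimum is $\nu=1$ in the hiring example and $\nu+1=n/2+1$ in the lending example.*

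### 3.5 Extensions

We next consider approximate first best. In this subsection, the principal's loss is $(f-w)'\Omega_W(f-w)$ with $\Omega_W$ fixed and positive definite, and we consider policies under which the agent has a best response.

Some bound on complexity is now needed. A two-dimensional smooth explainer can confine $f$ to the cell of a fine grid that contains $w$, as we note after the proof of Theorem 1. Under a bound on the degree, however, the threshold $\nu$ persists.

**Proposition 2** (No approximation below the index). *Let Assumptions 1 and 2 hold, and fix $k<\nu$ and a degree $d$. There is $c>0$ such that every policy with a $k$-dimensional polynomial explainer of degree at most $d$ has expected loss at least $c$.*

The loss from using fewer coordinates can also be bounded above. Let $\pm i\sigma_j$, with $\sigma_1\ge\sigma_2\ge\dots>0$, be the nonzero eigenvalues of $K|_N$.

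**Proposition 3** (Shorter quadratic explainers). *In the monotone linear-quadratic case, let $w$ have finite variance and let $\mu>0$ be the smallest eigenvalue of $S|_N$. For $0\le\ell\le\frac12\operatorname{rank}(K|_N)$, an explainer with $q+\ell$ linear coordinates and one quadratic coordinate achieves expected loss at most*

$$\frac{2\,\lambda_{\max}(\Omega_W)\,\lambda_{\max}(\operatorname{Var}w)}{\mu^2}\sum_{j>\ell}\sigma_j^2 .$$

Only the unaudited tail of the skew-symmetric part appears in the sum. We do not claim that this policy is second best.

## 4 Conclusion

The rank of the misalignment measures the difficulty of oversight only when explanations must be linear. In the monotone linear-quadratic case, a principal needs one coordinate for each dimension of preference shocks, one for every two dimensions of asymmetry in the agent's response, and at most one more for everything else.

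Several questions remain. We have no general rule for deciding between $\nu$ and $\nu+1$. The explainer in Theorem 1(iii) is assembled from infinitely many pieces, so it settles the dimension without offering an interpretable report. Finally, private information that changes the response matrix itself lies outside Assumption 2.

## Appendix: Proofs

We use three textbook facts.

- *Constant-rank theorem.* A $C^1$ map of constant rank $\rho$ depends, in suitable local $C^1$ coordinates, on only $\rho$ of them.
- *Frobenius theorem.* A smooth distribution of constant dimension that is closed under Lie brackets is locally the common kernel of the differentials of independent smooth functions, its first integrals.
- A nonzero real-analytic function on a connected open set vanishes only on a null set.

A subspace is *isotropic* for a skew form if the form vanishes on it. If the form has rank $2r$, the largest isotropic subspaces have codimension $r$, and each equals its own orthogonal complement under the form.

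### A.1 Proof of Lemma 1

Identify $X$ with $\mathbb R^{\dim X}$. If $T$ is self-enforcing, then $S+itK$ is positive semidefinite on the complexification of $T$. Hence $n_-(S+itK)\le\operatorname{codim}T$ for every $t$. It remains to construct $T$ with codimension at most $\kappa$.

*Step 1: Reduction to a generic $S$.* Replacing $S$ by $\tilde S\succ S$ does not increase $\kappa$. A limit of self-enforcing subspaces of fixed dimension, as $\tilde S\to S$, is self-enforcing for $S$. It therefore suffices to treat a dense set of matrices $S$.

We may first assume that $S$ is nondegenerate on $\ker K$. The $S$-orthogonal complement $X_1$ of $\ker K$ is then a complement on which $K$ is nondegenerate. In a basis where $K=0\oplus K_1$, the form $S|_{X_1}$ is a Schur complement, which can be perturbed freely.

We may thus also assume that $A=(K|_{X_1})^{-1}S|_{X_1}$ has simple nonzero eigenvalues. Indeed, this is the nonvanishing of a polynomial in $S|_{X_1}$. With $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, the polynomial is nonzero at $S|_{X_1}=\bigoplus_j jI_2$ in a basis where $K|_{X_1}=\bigoplus_jJ$.

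*Step 2: Splitting.* If $Av=\lambda v$ and $A\tilde v=\tilde\lambda\tilde v$ over $\mathbb C$, then, with unconjugated transposes,

$$v'S\tilde v=\tilde\lambda\,v'K\tilde v=-\lambda\,v'K\tilde v.$$

Both forms therefore vanish on $(v,\tilde v)$ unless $\lambda+\tilde\lambda=0$. So $X$ splits, orthogonally for both forms, into three kinds of blocks:

- the kernel of $K$;
- the sum $X_+\oplus X_-$ of the real invariant subspaces for eigenvalues with positive and negative real part;
- one plane for each pair of imaginary eigenvalues.

Both $n_-$ and codimension add over blocks.

On $\ker K$, take a maximal positive subspace of $S$. Its codimension equals the block's contribution to $n_-$ for every $t$.

Both forms vanish on $X_+$ and on $X_-$, so $K$ pairs these spaces nondegenerately. Let $h$ be their common dimension. In dual bases,

$$K=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad S=\begin{pmatrix}0&-A_+'\\-A_+&0\end{pmatrix},\qquad A_+=A|_{X_+}.$$

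Since $A_++itI$ is invertible, this block contributes exactly $h$ negative eigenvalues for every $t$. The symmetric matrix $\Pi=\int_0^\infty e^{-\tau A_+'}e^{-\tau A_+}d\tau$ solves $\Pi A_++A_+'\Pi=I$. On the subspace $\{(x,-\Pi x)\}$, the form $K$ vanishes and the quadratic form $S$ equals $|x|^2$. This subspace has codimension $h$.

*Step 3: Matching the planes.* On each plane, $\det S=\det K\det A>0$, so $S$ is definite. In suitable bases, a plane is either *positive*, with $(S,K)=(I,bJ)$, or *negative*, with $(S,K)=(-I,cJ)$, where $b,c>0$. Let $n_0$ be the number of planes. At $t=1/\tau>0$ they contribute

$$n_0+\#\{c<\tau\}-\#\{b\le\tau\} \tag{5}$$

negative eigenvalues.

Go through the negative planes in increasing order of $c$. Match each with an unused positive plane that has $b\le c$, if there is one. On a matched pair, take

$$\big\{\big(x,\sqrt{b/c}\,\operatorname{diag}(1,-1)\,x\big):x\in\mathbb R^2\big\}.$$

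There $K$ vanishes and $S$ equals $(1-b/c)|x|^2\ge0$. On an unmatched positive plane take any line, and on an unmatched negative plane take $\{0\}$. The total codimension on the planes is $n_0+\delta$, where $\delta$ counts the unmatched negative planes.

If $\delta=0$, then (5) equals $n_0+\delta$ for small $\tau$. Otherwise, let $c^*$ belong to the last unmatched negative plane. The parameters are distinct because the spectrum is simple. The positive planes with $b\le c^*$ are exactly the partners of the matched negative planes with $c\le c^*$. Hence $\#\{c\le c^*\}-\#\{b\le c^*\}=\delta$, and (5) equals $n_0+\delta$ for $\tau$ slightly above $c^*$.

The direct sum of the chosen subspaces is self-enforcing, and its codimension equals $n_-(S+itK)$ for some $t$. ∎

### A.2 Proof of Proposition 1

By (2), $\mathcal F$ must contain the affine hull of the support of $w$, and shrinking $\mathcal F$ to this hull preserves (2). By concavity, (2) then holds if and only if $\Omega(u-w)$ is almost surely orthogonal to $L\cap\ker E$. This is equivalent to $\mathcal G\perp L\cap\ker E$. Since $\mathcal G\subseteq L$ and $\dim(L\cap\ker E)\ge\dim L-k$, it requires $k\ge\dim\mathcal G$. Conversely, the orthogonal projection onto $\mathcal G$ satisfies it. ∎

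### A.3 Proof of Theorem 1(i)

**Lemma 2.** *Let $\Phi$ be a $C^1$ diffeomorphism from a product $O_1\times O_2$ of open sets onto an open subset of $D$. Suppose that almost surely, whenever $w=\Phi(x,y)$, we have $U(\Phi(\tilde x,y))\le U(w)$ for all $\tilde x\in O_1$. Then at every $w=\Phi(x,y)$, the range $T$ of $\partial_x\Phi(x,y)$ is a self-enforcing subspace of $X(w)$.*

*Proof.* The pairs $(w,\eta)$ that violate the inequality for some $\tilde x$ form an open set of probability zero. So the inequality holds for every $w$ in the image and every $\eta\in H$. The first-order condition gives $(g(w)+\eta)'v=0$ for all $v\in T$ and $\eta\in H$. This extends to the affine hull $Q$, so $T\subseteq X(w)$.

Take a cycle $v_1,\dots,v_r,v_{r+1}=v_1$ in $T$, with $v_j=\partial_x\Phi(x,y)a_j$. Put $w_j=\Phi(x+\varepsilon a_j,y)=w+\varepsilon v_j+o(\varepsilon)$. Fix $\eta\in H$ and add the constraints that $w_{j+1}$ is not preferred in state $w_j$. The terms in $\eta$ cancel, leaving

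$$\sum_j\big[V(w_j,w_j)-V(w_{j+1},w_j)\big]\ge0 .$$

For $f,z$ near $w$,

$$V(f,z)=V(f,w)+V(w,z)-V(w,w)+(f-w)'M(w)(z-w)+o(|f-w||z-w|).$$

The first three terms cancel around the cycle. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives

$$\sum_j(v_j-v_{j+1})'M(w)v_j\ge0.$$

The cycle $(v,0)$ yields $v'M(w)v\ge0$. Now take $v_j=\cos(2\pi j/r)v+\sin(2\pi j/r)\tilde v$ and let $r\to\infty$. The sum tends to $\pi\big(v'M(w)\tilde v-\tilde v'M(w)v\big)$. Exchanging $v$ and $\tilde v$ shows that this limit is zero. ∎

Suppose that $E$ is $C^1$ and attains the first best, with $k<n$ (otherwise there is nothing to prove). Since $\mathcal F$ contains $D$, we have $\mathcal F=\mathbb R^n$. The rank of $DE$ is lower semicontinuous and takes finitely many values, so it is locally constant on an open dense set $D_0\subseteq D$. The constant-rank theorem, (2), and Lemma 2 give

$$\ker DE(w)\text{ is a self-enforcing subspace of }X(w)\qquad\text{for all }w\in D_0. \tag{6}$$

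Hence $\nu(w)\le k$ on $D_0$.

The set $\{w:\nu(w)\le k\}$ is closed in $D$. This is because the $(n-k)$-dimensional subspaces form a compact set, and being a self-enforcing subspace of $X(w)$ is a closed condition on the pair $(w,T)$. Thus $\nu\le k$. ∎

### A.4 Proof of Theorem 1(ii)

Let $T\subseteq N$ be any subspace, with orthogonal projection $P$, and define $\varphi$ by (3). For $x\in T$ we have $\eta'x=0$, so

$$U(w+x)-U(w)=x'(m+\Gamma w)-\tfrac12x'\Omega x.$$

Using $\Gamma'=\Gamma-2K$,

$$\varphi(w+x)-\varphi(w)=x'(m+\Gamma w)-x'KPw+\tfrac12x'\Gamma x.$$

Subtracting,

$$U(w+x)-U(w)=\varphi(w+x)-\varphi(w)+x'KPw-\tfrac12x'Sx. \tag{7}$$

By Lemma 1, we can choose $T$ self-enforcing with codimension $q+\kappa(M;N)$ in $\mathbb R^n$. This codimension is at most $\nu$, because $X(w)\subseteq N$. Then $x'KPw=0$, so (7) becomes (4). Since $x'Sx\ge0$, condition (2) follows. ∎

### A.5 Proof of Theorem 1(iii)

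Let the rows of $B$ be a basis of $Q$, and let $\omega=\sum_ig_i(w)\,dw_i$. The Jacobian of $g$ is $M(w)$ plus a symmetric matrix, so $d\omega(x,y)=-2x'K(w)y$.

We define a set $R$ of regular points separately on each connected component of $D$. If $\omega|_N$ vanishes identically on the component, all its points are regular. Otherwise, let $r$ be the largest integer such that $(\omega\wedge(d\omega)^r)|_N$ is not identically zero there, and call regular the points where this form is nonzero. At such points $\omega|_N\neq0$, and $d\omega$ has rank exactly $2r$ on $X(w)$. The set $R$ is open, and $D\setminus R$ is null by analyticity.

**Lemma 3.** *Let $w_0\in R$, and let $T\subseteq X(w_0)$ be strictly self-enforcing with codimension $\ell$ in $\mathbb R^n$. There are a neighborhood $O\subseteq R$ of $w_0$ and a smooth map $Y:O\to\mathbb R^\ell$ with the following property. For distinct $f,w\in O$ with $Y(f)=Y(w)$, we have $Bf=Bw$ and $V(f,w)<V(w,w)$.*

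*Proof.* We first build a submersion $Y$ near $w_0$ whose coordinates include $Bw$, such that $\omega$ vanishes on $\ker DY$ and $T\subseteq\ker DY(w_0)$. If $\omega|_N$ vanishes near $w_0$, take $Y(w)=Bw$.

Otherwise, start from $Y(w)=Bw$ and append coordinates, shrinking the neighborhood as needed. We maintain three properties:

- $T\subseteq\ker DY(w_0)$;
- $\omega$ is nowhere zero on $\ker DY$;
- $d\omega$ has constant rank $2r$ on $\Xi=\ker DY\cap\ker\omega$.

Let $\mathcal C$ be the kernel of $d\omega$ on $\Xi$. It is a smooth distribution, and we claim that it is closed under brackets. For vector fields $Z_1$ in $\mathcal C$ and $Z$ in $\Xi$, the bracket $[Z_1,Z]$ lies in $\ker DY$ and satisfies $\omega([Z_1,Z])=-d\omega(Z_1,Z)=0$. So it lies in $\Xi$. For $Z_2$ also in $\mathcal C$, expand $d(d\omega)(Z_1,Z_2,Z)=0$ by the invariant formula for the exterior derivative. Five of the six terms vanish, leaving $d\omega([Z_1,Z_2],Z)=0$. This proves the claim. By Frobenius, every covector at $w_0$ that annihilates $\mathcal C(w_0)$ is the differential of a first integral of $\mathcal C$.

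If $r>0$, the subspace $T+\mathcal C(w_0)$ is isotropic and hence proper in $\Xi(w_0)$. Append a first integral $h$ whose differential at $w_0$ annihilates this subspace but not $\Xi(w_0)$. Then $dh$ and $\omega$ are independent on the old $\ker DY$ near $w_0$. So the new $Y$ is a submersion, and the first two properties persist. The new $\Xi$ is a hyperplane of the old one that contains $\mathcal C$, so $d\omega$ has rank $2r-2$ on it.

Repeat until $r=0$. Then $\Xi=\mathcal C$. Append a first integral $h$ with $dh(w_0)=\omega(w_0)$. The new $\ker DY$ equals $\Xi$, which completes the construction.

Next, append linear functions until $\ker DY(w_0)=T$. Choose coordinates $\Phi(x,y)$ on a product of balls centered at $\Phi^{-1}(w_0)$, with $Y(\Phi(x,y))=y$. Put

$$v(\tilde x,x,y)=V\big(\Phi(\tilde x,y),\Phi(x,y)\big).$$

Because $\omega$ vanishes on $\ker DY$, we have $\partial_{\tilde x}v(x,x,y)=0$ identically. Differentiating in $x$ gives

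$$\partial^2_{\tilde x\tilde x}v(x,x,y)=-(\partial_x\Phi)'\,M(\Phi(x,y))\,\partial_x\Phi ,$$

which is negative definite at $w_0$. On smaller balls, $v$ is therefore strictly concave in $\tilde x$, with its unique maximum at $\tilde x=x$. ∎

Let $\ell=\nu^+$. If $\ell=0$, then $Q=\{0\}$ and $g\equiv0$, and by concavity no audit is needed. Otherwise, apply Lemma 3 at every point of $R$, padding each $Y$ with zeros so that it maps into $\mathbb R^\ell$.

Consider the maximal closed dyadic cubes of side at most one that lie in one of the neighborhoods $O$. They cover $R$ and have disjoint interiors $I_1,I_2,\dots$. Let $Y_j$ be the map of a neighborhood containing cube $j$. Rescale and translate it so that its first coordinate lies in $(j,j+1)$ on that cube. Let $\chi_j\ge0$ be smooth and positive exactly on $I_j$. Using the cutoff device familiar from embedding theorems, define

$$E(f)=\sum_j\varepsilon_j\,\chi_j(f)\,\big(1,\,Y_j(f)\big)\in\mathbb R^{\ell+1}.$$

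Each term is extended by zero, and $\varepsilon_j>0$ is so small that the $j$th term has $C^j$ norm at most $2^{-j}$. Then $E$ is smooth.

Almost surely, $w$ lies in some $I_j$. If $E(f)=E(w)$, the first coordinate of $E(f)$ is positive, so $f$ lies in some $I_i$. Dividing by that coordinate gives $Y_i(f)=Y_j(w)$, which forces $i=j$. By Lemma 3, either $f=w$, or $\eta'f=\eta'w$ and $V(f,w)<V(w,w)$. This proves (2). ∎

The same formula, on a grid of small cubes and with $Y_j\equiv j$, gives the two-dimensional approximate explainer mentioned in Section 3.5.

### A.6 Proof of Corollary 1

*(a)* Under monotonicity, $\nu^+(w)=\nu(w)=n-\dim X(w)+\frac12\operatorname{rank}(K(w)|_{X(w)})$. Since $\dim X(w)$ is $p$ or $p-1$, this is at most $q+\lceil p/2\rceil$. Also $\kappa(M;N)=\frac12\operatorname{rank}(K|_N)$. Now apply Theorem 1.

*(b)* For almost every $M$, the matrix $\Gamma$ is invertible and $K|_N$ has rank $2\lfloor p/2\rfloor$. The temptations $m+\Gamma w+\eta$ then span $\mathbb R^n$. By the first-order condition, a linear explainer must have trivial kernel.

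Suppose that a real-analytic $E$ attains the first best with $k\le q+\lfloor p/2\rfloor$. By (6), $\ker DE(w)$ is a largest isotropic subspace of $K|_N$ for each $w\in D_0$, and it is orthogonal to $g(w)=m+\Gamma w$.

If $p$ is odd, this subspace contains a fixed nonzero vector $z\in\ker(K|_N)$. Then $z'(m+\Gamma w)=0$ on an open set, which contradicts the invertibility of $\Gamma$.

If $p$ is even, define the affine vector field $Z(w)\in N$ by $x'KZ(w)=x'g(w)$ for all $x\in N$. Then $Z(w)$ is $K$-orthogonal to $\ker DE(w)$ and hence belongs to it:

$$DE(w)\,Z(w)=0\qquad\text{on }D_0. \tag{8}$$

By analyticity, (8) holds on $\mathbb R^n$. On each translate of $N$, the linear part of $Z$ is

$$A=I+(K|_N)^{-1}(S-\Omega)|_N.$$

We use Poincaré's nonresonance argument. For almost every $M$, the eigenvalues $a_i$ of $A$ satisfy no relation $\sum_i r_ia_i=0$ with nonnegative integers $r_i$ that are not all zero. To see this, replace $K$ by $\tau K$ with $\tau>0$. The eigenvalues become $1+b_i/\tau$ for fixed $b_i$, so each of the countably many relations holds for at most one $\tau$. Fubini's theorem in polar coordinates gives the claim.

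In particular, $A$ is invertible, so $Z$ has a zero on each translate of $N$. Expand a coordinate of $E$ on the translate around that zero. By (8), its homogeneous part $h$ of degree $e\ge1$ satisfies $Dh(x)Ax=0$. Triangularizing $A$ shows that the operator $h\mapsto Dh(x)Ax$ on homogeneous polynomials of degree $e$ has eigenvalues $\sum_i r_ia_i$ with $\sum_i r_i=e$. Hence $h=0$.

So $E$ is constant on every translate of $N$. By (6), $N$ is then isotropic, which is false. Together with (a), this proves (b).

*(c)* In hiring, $M=I+\Lambda$ is symmetric positive definite and $g(w)=\Lambda w\not\equiv0$. So $\nu=1$, and Section 2 gives a one-dimensional explainer.

In lending, $S$ is positive definite and $K$ is invertible. The field $Z$ is

$$Z(w)=K^{-1}\Gamma w=\frac2\gamma\begin{pmatrix}\gamma I&aI\\-aI&0\end{pmatrix}w.$$

Any largest isotropic subspace that contains $Z(w)$ lies in $X(w)$, so $\nu=n/2$.

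Suppose that a $C^1$ explainer of dimension $n/2$ attains the first best. Then (8) holds, and it extends to $\mathbb R^n$ by continuity because $D_0$ is dense. The $2\times2$ blocks of $K^{-1}\Gamma$ have positive trace and determinant, so every trajectory of $Z$ tends to zero backward in time. Since $E$ is constant along trajectories, it is constant. This contradicts (6). ∎

### A.7 Proof of Proposition 2

Suppose that there are policies $(\mathcal F_j,E_j,C_j)$ whose expected losses tend to zero. We pass to subsequences freely, and so may assume that the agent's choices satisfy $f_j\to w$ almost surely.

If each $\mathcal F_j$ lay in a hyperplane, with unit normals $a_j\to a$, then $a'w$ would be almost surely constant, which is false. So we may assume $\mathcal F_j=\mathbb R^n$. We may also assume that the maximal rank $\rho\le k$ of $DE_j$ does not depend on $j$. If $\rho=0$, every function passes, and Lemma 2 applied to the limit gives $\nu=0$, a contradiction. So let $\rho\ge1$.

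Choose $\rho$ coordinates $Y_j$ of $E_j$ whose differentials have a wedge product $\alpha_j$ that is not identically zero. The coefficients of $\alpha_j$ are polynomials of bounded degree. After rescaling, $\alpha_j\to\alpha\ne0$ in a finite-dimensional space.

Fix $w_0\in D$ with $\alpha(w_0)\ne0$; such points are dense in $D$. Order the coordinates as $(x,y)\in\mathbb R^{n-\rho}\times\mathbb R^\rho$ so that the coefficient of $dy_1\wedge\dots\wedge dy_\rho$ in $\alpha(w_0)$ is nonzero. On a fixed neighborhood of $w_0$, for large $j$,

$$\ker DE_j=\ker DY_j=\{(v,\Psi_jv):v\in\mathbb R^{n-\rho}\},\qquad\Psi_j=-(\partial_yY_j)^{-1}\partial_xY_j .$$

By Cramer's rule, the entries of $\Psi_j$ are ratios of coefficients of $\alpha_j$, up to sign. So $\Psi_j$ converges with all derivatives to some $\Psi$. Closure under brackets is an identity in $\Psi_j$ and its first derivatives, and it passes to the limit. Frobenius then gives a chart $\Phi(x,y)=(x,h(x,y))$ around $w_0$, on a product of small balls, with $\partial_xh=\Psi(x,h)$.

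Take a realization with $w=\Phi(x,y)$ and $f_j=(x_j,y_j)\to w$, and take any $\tilde x$ in the first ball. Solve

$$\dot z=\Psi_j\big(x_j+\tau(\tilde x-x),\,z\big)(\tilde x-x),\qquad z(0)=y_j,\quad\tau\in[0,1].$$

By continuous dependence, the solution exists for large $j$, and $\tilde f_j=(x_j+\tilde x-x,\,z(1))$ tends to $\Phi(\tilde x,y)$. The explainer $E_j$ is constant along this curve, so $\tilde f_j$ passes the audit and $U(\tilde f_j)\le U(f_j)$.

In the limit, the hypothesis of Lemma 2 holds, so $\nu(w_0)\le\rho\le k$. By density and the closedness shown in Section A.3, $\nu\le k$. This is a contradiction. ∎

### A.8 Proof of Proposition 3

Choose an orthonormal basis of $N$ in which $K|_N$ is the direct sum of the blocks $\sigma_jJ$ and a zero block. Delete one basis vector from each of the first $\ell$ blocks, and let $T$ be the span of the rest. Then $T$ has codimension $q+\ell$, and its projection $P$ satisfies $\|PKP\|_F^2=2\sum_{j>\ell}\sigma_j^2$.

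With $\varphi$ from (3), put $\tilde\varphi(f)=\varphi(f)+f'PKP\,\mathbb Ew$. By (7), the function $U-\tilde\varphi$ at $w+x$, for $x\in T$, equals a constant plus

$$x'PKP(w-\mathbb Ew)-\tfrac12x'Sx .$$

Its unique maximizer is $x^*=(S|_T)^{-1}PKP(w-\mathbb Ew)$.

Let the agent pass if $(I-P)f=(I-P)w$ and $\tilde\varphi(f)\le\tilde\varphi(w+x^*)$. Among passing functions, $w+x^*$ uniquely maximizes $U-\tilde\varphi$ and also maximizes $\tilde\varphi$. It is therefore the agent's unique choice. Finally,

$$\mathbb E[x^{*\prime}\Omega_Wx^*]\le\lambda_{\max}(\Omega_W)\,\mu^{-2}\,\lambda_{\max}(\operatorname{Var}w)\,\|PKP\|_F^2 ,$$

which is the stated bound. ∎
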